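\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{statement}{Statement}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sl}{\mathbb{S}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\Loss}{\mathcal{L}}

\title{PINNs error estimates for isotropic hyperbolic systems\\ in non-Hilbert $L^p$ spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $d\geq2$ and $2<p<\frac{2d}{d-1}$. We obtain space-time $L^p$ error estimates for PINNs applied to periodic isotropic hyperbolic systems with constant principal part and Lipschitz nonlinearity. These include the wave and Maxwell equations, which are ill-posed in $L^p$. For a fixed architecture with a definable activation (e.g., tanh or ReLU), the error is bounded by the $L^p$ residuals and the best approximation error, with a constant independent of the weights. For nonzero linear systems and ReLU$^k$ networks of fixed depth and width $W$, the optimal constant is unbounded in $W$. It is $O(W^\varepsilon)$ for all these $p$ and all $\varepsilon>0$ if and only if Sogge's local smoothing estimate holds in dimension $d$, as it does for $d=2$. The main tool is a local smoothing theorem for definable test sets, in which the complexity of the set takes the place of the frequency of the wave.
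\end{abstract}

\section{Introduction}
Physics-informed neural networks (PINNs), proposed by M.~Raissi et al.\ \cite{raissi}, approximate a solution of a PDE by making the residuals of the equation and of the additional conditions small. To justify the method, one has to show that small residuals force a small total error. S.~Mishra and R.~Molinaro \cite{mishra} derived such estimates in $L^2$ from the stability of the equation. Larger exponents are also of interest, since they detect concentrated errors, and for some equations an $L^2$ loss is inadequate \cite{wanglihewang}.

In \cite{gao}, J.~Gao and Y.~Zakharian asked which classes of PDEs admit such estimates outside Hilbert spaces. Using a real $p$-form, they treated parabolic and elliptic types in $\R$-smooth Banach spaces. Their hyperbolic-type estimate, however, is confined to Hilbert spaces, and their Maxwell example to $L^2$. The estimates for wave equations in \cite{qian,zeinhofer} are also based on $L^2$.

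There is a reason for this restriction. By the theorems of W.~Littman \cite{littman} and P.~Brenner \cite{brenner}, the wave and Maxwell systems in dimension $d\geq2$ generate no semigroup on $L^p$ for $p\neq2$. Hence neither the energy method of \cite{gao} nor the semigroup method of \cite{hillebrecht} applies. Integration in time helps, but the local smoothing estimate of C.~Sogge \cite{sogge} still loses an $\varepsilon$ of a derivative, and this loss cannot be removed \cite{wolff}. For a PINN, it leads to derivatives of the residuals. The loss function does not control them, and they can be arbitrarily large for a network of a given size.

The paper addresses three questions.
\begin{enumerate}
\item Do hyperbolic equations admit a PINN error estimate in $L^p$, $p\neq2$, with no derivatives of the residuals and no bound on the weights?
\item How does the constant depend on the size of the network?
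\item Which exponents $p$ are admissible?
\end{enumerate}
We put $p_*=\frac{2d}{d-1}$ and consider two equation types on the torus, with $F$ Lipschitz in the unknown.
\begin{itemize}
\item (First-order system; the constant matrices $A_i$ are as in Definition \ref{iso})
\begin{equation}\label{system}
\partial_tw=Aw+F(t,x,w),\qquad A=\sum_{i=1}^dA_i\partial_{x_i}.
\end{equation}
\item (Semilinear wave equation)
\begin{equation}\label{wave}
\partial_t^2u=\Delta u+F(t,x,u).
\end{equation}
\end{itemize}

The answer to the first question is positive for $2<p<p_*$ in every dimension $d\geq2$. Let $w_\theta$ be a network of a fixed architecture with a definable activation, and let $\Loss_p(\theta)$ be the sum of the $L^p$ norms of its residuals. In section \ref{errsec}, we prove the space-time estimate
\begin{equation*}
\|w_\theta-w\|_{L^p}\leq C\Big(\Loss_p(\theta)+\inf_{\theta'}\|w_{\theta'}-w\|_{L^p}\Big),
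\end{equation*}
where $C$ depends neither on the weights nor on the solution $w$.

The second question turns out to be the local smoothing problem. Let $F$ be independent of $w$, and consider ReLU$^k$ networks of fixed depth and width $W$. If Sogge's estimate holds in dimension $d$, then the constant in front of $\Loss_p$ is $O(W^\varepsilon)$ for all $2<p<p_*$ and $\varepsilon>0$. For analytic solutions, this gives $\|w_\theta-w\|_{L^p}\leq C_{\varepsilon,w}W^\varepsilon\Loss_p(\theta)$ for all weights. In section \ref{lowsec}, for $A\neq0$, we prove the converse implication and show that the constant is unbounded in $W$. We also show that it grows at least as a power of $W$ for $1<p<2$ and for $p_*<p<\infty$. This answers the third question, except for $p=p_*$.

The idea is that the $L^p$ norm of a network is computed by pairing it with a function that has the same level sets, and these sets are geometrically simple whatever the weights are. So it suffices to test waves against simple sets. In section \ref{mainsec}, we prove that on such sets local smoothing holds with no loss of derivatives. On a union of $B$ such sets, the loss is at most that of frequency $B^{O(1)}$, up to a logarithm, however small or thin the sets are.

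Bounded complexity was used for the Kakeya problem by N.~Katz and K.~Rogers \cite{katz}, for oscillatory integrals by S.~Basu et al.\ \cite{basu}, and for neural networks by A.~Macintyre and E.~Sontag \cite{macintyre}. Our proof borrows the distinction between tangent and transversal waves from \cite{guth}, the Whitney decomposition with rescaling from \cite{tvv}, the angular decomposition from \cite{sss}, and a weight in the spirit of \cite{alinhac}.

\section{Preliminary}
In this section, we define the systems, the local smoothing constant and the complexity of a function. Then we estimate the complexity of neural networks.

Let $d\geq2$, $I=(0;T)$, $\T^d=(\R/2\pi\mathbb{Z})^d$ and $\Omega_T=I\times\T^d$. We identify $\T^d$ with $[0;2\pi)^d$ when speaking of its subsets. Also, let $\Sl=[0;1]\times\R^d$ and $p'=\frac{p}{p-1}$.

\subsection{Isotropic systems and real $p$-form}
\begin{definition}\label{iso}
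Let $A_1,\dots,A_d$ be real symmetric $n\times n$ matrices. The operator $A=\sum_iA_i\partial_{x_i}$ is \textit{isotropic} if the eigenvalues of $A(\xi)=\sum_i\xi_iA_i$ are the same for all unit vectors $\xi$.
\end{definition}
Denote the distinct eigenvalues by $c_j$. The spectral projections $P_j(\xi)$ are polynomials in $A(\xi)/|\xi|$. By the Mikhlin theorem, $P_j(D)$ is bounded on $L^p(\R^d)$ for $1<p<\infty$. The group
\begin{equation}\label{group}
V(t)=e^{tA}=\sum_je^{ic_jt|D|}P_j(D)
\end{equation}
is unitary on $L^2$ and has finite propagation speed.
\begin{example}\label{acoustic}
The acoustic system $\partial_tw_0=\nabla\cdot\mathbf w$, $\partial_t\mathbf w=\nabla w_0$ is isotropic. After a linear change of the unknowns, so are the Maxwell and elasticity systems in a homogeneous isotropic medium.
\end{example}
Following \cite{gao}, we use the norm $\|y\|_p^p=\sum_i\|y_i\|_p^p$ on $L^p(\T^d;\R^n)$ and its real $p$-form
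\begin{equation*}
\langle f,y\rangle_p=\sum_{i=1}^n\int_{\T^d}f_i|y_i|^{p-2}y_i\,dx.
\end{equation*}

\subsection{Local smoothing constant}
\begin{definition}
For $1<p<\infty$, let $S_p(R)$ be the least constant such that
\begin{equation*}
\|e^{it|D|}f\|_{L^p(\Sl)}\leq S_p(R)\|f\|_{L^p(\R^d)}
\end{equation*}
for all Schwartz functions $f$ with ${\rm supp}\,\hat f\subset\{|\xi|\leq R\}$.
\end{definition}
This quantity is positive, nondecreasing, and at most polynomial in $R$; see the survey \cite{bhs}. Its known lower bounds are recalled in Lemma \ref{known}. Sogge's local smoothing estimate in dimension $d$ is equivalent to
\begin{equation}\label{LS}\tag{LS}
S_p(R)\leq C_{p,\varepsilon}R^\varepsilon\quad\text{for all }2<p<p_*,\ \varepsilon>0,\ R\geq1.
\end{equation}
\begin{remark}
For $d=2$, \eqref{LS} is a theorem of L.~Guth, H.~Wang and R.~Zhang \cite{gwz}. In higher dimensions, proofs appeared in 2026 preprints; see \cite{openai} for $d=3$ and the exposition \cite{xwang}. We do not rely on these preprints, and we state \eqref{LS} as a hypothesis wherever it is used.
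\end{remark}

\subsection{Definable sets and complexity}
\textit{Definable} means definable in the o-minimal structure $\R_{\rm an,exp}$ \cite{dmm}. Thus, a definable set is given by a first-order formula involving polynomials, $\exp$, and analytic functions restricted to compact boxes. A function is definable if its graph is. A \textit{definable family} is the collection of fibers $\{z\mid(z,\lambda)\in Z\}$ of one definable set $Z$.

We call a set or a function \textit{tame} if it belongs to a definable family fixed in advance. Constants in $\lesssim$ and $O(1)$ may depend on the family, but not on its member. An object obtained from tame objects and real parameters by a fixed first-order formula is again tame. Below, frequencies, scales, cubes, planes and levels are such parameters. We use three facts about a tame set $\Sigma$.
\begin{itemize}
\item[(D1)] $\Sigma$ splits into $O(1)$ tame $C^1$ cells, on which given tame functions are $C^1$ \cite{dries}. Cells that are not open are Lebesgue null. A bounded open cell is a band $\{y\in G_0,\ h(y)<\sigma<h(y)+\ell(y)\}$ over an open cell $G_0$, where $\sigma$ is a coordinate of our choice and $h,\ell$ are tame and $C^1$.
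\item[(D2)] If $\dim\Sigma\leq k$, then the Hausdorff measure $\mathcal H^k$ of the part of $\Sigma$ in any ball of radius $r$ is $O(r^k)$. This follows from the Cauchy--Crofton formula \cite{yomdin}.
\item[(D3)] $\Sigma$ splits into $O(1)$ tame pieces such that any two points $z,z'$ of a piece are joined in it by a piecewise $C^1$ curve of length at most $M_0|z-z'|$. Here $M_0$ depends only on the ambient dimension. This is the theorem of K.~Kurdyka and A.~Parusi\'nski \cite{kurdyka}.
\end{itemize}
\begin{definition}
Fix a definable family $\mathcal X$ of subsets of $\R^{1+d}$, and let $B\geq2$. A set \textit{has complexity $B$} if, up to a null set, it is a disjoint union of at most $B$ members of $\mathcal X$. A function $y:\Omega_T\to\R^n$ \textit{has complexity $B$} if it is bounded and all the sets $\{\pm y_i>\nu\}$, $\nu>0$, have complexity $B$.
\end{definition}

\subsection{Neural networks}
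A network $w_\theta:\Omega_T\to\R^n$ has the input $(t,\cos x_1,\sin x_1,\dots,\cos x_d,\sin x_d)$ and $J\geq1$ hidden layers of at most $W\geq2$ neurons. Its activation is locally Lipschitz. The weights and biases $\theta$ are arbitrary. The usual activations tanh, sigmoid, softplus and ReLU$^k(\tau)=\max\{\tau,0\}^k$, $k\in\mathbb N$, are definable. We call $w$ \textit{analytic} if it is real analytic near $\overline I\times\T^d$.

\begin{lemma}\label{nets}
Consider the functions $w_\theta-w_{\theta'}$ and their space-time gradients.
\begin{enumerate}
\item If the activation is definable, they have complexity $2$, with $\mathcal X$ depending only on the architecture and on $\Omega_T$.
\item If the activation is piecewise polynomial with finitely many pieces, they have complexity $W^{O(1)}$, where $\mathcal X$ and the exponent do not depend on $W$.
\end{enumerate}
The same holds for $w_\theta-w$ with a fixed analytic $w$; then $\mathcal X$ also depends on $w$.
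\end{lemma}
\begin{proof}
In the first case, the function is jointly definable in $(t,x,\theta,\theta')$.

In the second case, we use the following fact \cite{chazelle}. Given $m\geq2$ polynomials of bounded degree on $\R^{2d+1}$, the space splits into $m^{O(1)}$ sets on which their signs are constant, each set being described by $O(1)$ polynomials of bounded degree. Suppose that the inputs of the neurons of one layer are polynomials of bounded degree on some set. Apply the fact to the $O(W)$ differences between these polynomials and the breakpoints of the activation. On each resulting subset, the inputs of the next layer are again polynomials of bounded degree.

After $J$ steps, we have $W^{O(1)}$ sets of bounded description, on each of which $w_\theta-w_{\theta'}$ is a polynomial of bounded degree in the input. On their preimages in $\Omega_T$, the gradient is a.e.\ such a polynomial as well. The intersections of these preimages with the level sets in question belong to one definable family. Subtracting a fixed analytic $w$ preserves this, since $w$ is definable.
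\end{proof}

\section{Local smoothing on definable sets}\label{mainsec}
This section is devoted to the following theorem.
\begin{theorem}\label{main}
Let $d\geq2$ and $2\leq p<p_*$. There exist $\kappa=\kappa(d,p)$ and $C=C(\mathcal X,d,p)$ such that
\begin{equation*}
\left|\int_Xe^{it|D|}f\,dx\,dt\right|\leq C\ln B\cdot S_p(B^\kappa)\,|X|^{\frac1{p'}}\|f\|_p
\end{equation*}
for every bounded set $X\subset\Sl$ of complexity $B$ and every Schwartz function $f$.
\end{theorem}
Note that the frequency of $f$ is not restricted. We first estimate integrals over tame manifolds, by induction on their dimension, and then pass to sets. Throughout the section, $\gamma>0$ is fixed so that
\begin{equation}\label{gamma}
\gamma\leq\frac dp-\frac{d-1}2,\qquad2\gamma<\frac1p.
\end{equation}
This choice is possible exactly because $p<p_*$.

\subsection{Waves and rescaling}
Write $x=(x',x_d)$ and $\xi=(\xi',\xi_d)$, and call $s=\xi'/\xi_d$ the \textit{direction} of $\xi$. For a smooth function $\psi$ on $\R^{d-1}$, $\zeta\in\R^{d-1}$ and $0<\alpha\leq1$, put
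\begin{equation*}
\begin{aligned}
E_\psi f(t,x)&=(2\pi)^{-d}\int e^{i(x\cdot\xi+t\xi_d\psi(\xi'/\xi_d))}\hat f(\xi)\,d\xi,\\
\psi_{\zeta,\alpha}(s)&=\alpha^{-2}\big(\psi(\zeta+\alpha s)-\psi(\zeta)-\alpha\nabla\psi(\zeta)\cdot s\big),\\
L_{\zeta,\alpha}(t,x)&=\big(t,\ \alpha^{-1}(x'+t\nabla\psi(\zeta)),\ \alpha^{-2}(x_d+\zeta\cdot x'+t\psi(\zeta))\big).
\end{aligned}
\end{equation*}
For $\psi^*(s)=\sqrt{1+|s|^2}$, we have $E_{\psi^*}=e^{it|D|}$ on frequencies with $\xi_d>0$.

\begin{definition}
A \textit{phase} is a function $\psi=\psi^*_{a,\beta}$ with $a\in\R^{d-1}$ and $0<\beta\leq1$. For $N\geq1$, an \textit{$(N,\vartheta)$-wave with datum $f$} is a function $v=E_\psi f$, where $\psi$ is a phase, $f$ is a Schwartz function, and
\begin{equation*}
{\rm supp}\,\hat f\subset\{N/2\leq\xi_d\leq2N,\ |\xi'|\leq\vartheta\xi_d\}.
\end{equation*}
\end{definition}
Constants below may depend on an upper bound for $|a|$, but not otherwise on the phase. A phase satisfies $\psi(0)=0$ and $\nabla\psi(0)=0$. On bounded sets, its derivatives are uniformly bounded and its Hessian is uniformly positive. Also, $(\psi^*_{a,\beta})_{\zeta,\alpha}=\psi^*_{a+\beta\zeta,\alpha\beta}$ is again a phase.

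Suppose that $v=E_\psi f$ has frequencies with $N/2\leq\xi_d\leq2N$ and directions within $\vartheta\alpha$ of $\zeta$, where $N\alpha^2\geq1$. The substitution $s=\zeta+\alpha\tilde s$, $\xi_d=\alpha^{-2}\tilde\xi_d$ gives
\begin{equation}\label{rescale}
v=\tilde v\circ L_{\zeta,\alpha},\qquad\tilde v=E_{\psi_{\zeta,\alpha}}\tilde f\ \text{ is an $(N\alpha^2,\vartheta)$-wave},\qquad\|\tilde f\|_p^p=\alpha^{-d-1}\|f\|_p^p.
\end{equation}
The map $L_{\zeta,\alpha}$ preserves $t$ and has determinant $\alpha^{-d-1}$.

A smooth bump function adapted to a parallelepiped is a Fourier multiplier whose kernel has bounded $L^1$ norm. An example is a bump in the direction, of any scale $\alpha\leq1$, multiplied by a cutoff to $\xi_d\sim N$. If such bumps $m_j$ have boundedly overlapping supports, then interpolation between $p=2$ and $p=\infty$ gives
\begin{equation}\label{lp}
\sum_j\|m_j(D)f\|_p^p\lesssim\|f\|_p^p.
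\end{equation}

\begin{lemma}\label{transfer}
If $v$ is an $(N,\vartheta)$-wave with datum $f$ and $\vartheta\lesssim1$, then $\|v\|_{L^p(\Sl)}\lesssim S_p(CN^3)\|f\|_p$.
\end{lemma}
\begin{proof}
If $\beta\geq1/N$, we undo the rescaling \eqref{rescale} and obtain a solution of the half-wave equation with frequencies $O(N\beta^{-2})=O(N^3)$.

Let $\beta<1/N$. On bounded sets, both $\psi^*_{a,\beta}$ and $\psi^*_{a,1/N}$ differ from $\frac12\nabla^2\psi^*(a)s\cdot s$ by $O(1/N)$, with all derivatives. Hence, at each time $t\in[0;1]$, the two corresponding waves differ by a multiplier that is uniformly bounded on $L^p$. This reduces the claim to $\beta=1/N$.
\end{proof}

For a tame set $\Sigma\subset\Sl$ of dimension at most $k$, we denote by $\mu_N$ the measure $N^{k-d-1}\mathcal H^k$ on $\Sigma$.

\begin{lemma}\label{trace}
For every $H\geq1$, there exists $\vartheta\in(0;1)$ with the following property. If $\Sigma$ lies in the graph $t=h(x)$ of an $H$-Lipschitz function, then every $(N,\vartheta)$-wave with datum $f$ satisfies
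\begin{equation*}
\|v\|_{L^p(\mu_N)}\lesssim N^{-\gamma}\|f\|_p.
\end{equation*}
\end{lemma}
\begin{proof}
Let $m$ be a bump equal to $1$ on the frequency region of an $(N,\vartheta)$-wave and supported in a slight enlargement of it. We estimate $v=E_\psi m(D)f$ for arbitrary $f$, for $p=\infty$ and $p=2$.

If $N\lesssim1$, the kernel of this operator is $O((1+|x|)^{-d-1})$ for $t\in[0;1]$. In general, we split the directions into $O(N^{\frac{d-1}2})$ parts of size $N^{-\frac12}$ and rescale each part to frequency $1$. This gives
\begin{equation}\label{linf}
\|v\|_{L^\infty(\Sl)}\lesssim N^{\frac{d-1}2}\|f\|_\infty.
\end{equation}

Next, $\partial_tv=i\mathcal K*v$, where $\hat{\mathcal K}$ is $\xi_d\psi(\xi'/\xi_d)$ times a real bump equal to $1$ on ${\rm supp}\,m$. Since $\psi$ vanishes to second order at $0$, the function $\hat{\mathcal K}$ is $N\vartheta^2$ times a uniformly smooth bump in $(\frac{\xi'}{\vartheta N},\frac{\xi_d}N)$. Therefore,
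\begin{equation*}
\int|\mathcal K(x)|\,|x|\,(1+\vartheta N|x|)^2dx\leq C\vartheta,
\end{equation*}
with $C$ independent of $\vartheta$. Put $\Theta(t,x)=\arctan\big(\vartheta N(t-h(x))/H\big)$. By the mean value theorem,
\begin{equation*}
|\Theta(t,x)-\Theta(t,y)|\leq CH|x-y|(1+\vartheta N|x-y|)^2\sqrt{\partial_t\Theta(t,x)\,\partial_t\Theta(t,y)}.
\end{equation*}
Convolution with $\mathcal K$ is self-adjoint, so the Young inequality yields
\begin{equation*}
\begin{aligned}
\frac d{dt}\int\Theta|v|^2dx&=\int\partial_t\Theta|v|^2dx+i\iint(\Theta(t,x)-\Theta(t,y))\mathcal K(x-y)v(t,y)\overline{v(t,x)}\,dx\,dy\\
&\geq(1-CH\vartheta)\int\partial_t\Theta|v|^2dx.
\end{aligned}
\end{equation*}
Fix $\vartheta$ with $CH\vartheta\leq\frac12$ and integrate over $t\in\R$. Since $\Theta$ is bounded and $\|v(t)\|_2$ is constant,
\begin{equation}\label{layer}
\iint_{\R^{1+d}}\frac{|v|^2\,dx\,dt}{(1+N|t-h(x)|)^2}\lesssim N^{-1}\|f\|_2^2.
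\end{equation}

The space-time frequencies of $v$ are $O(N)$. Hence $|v|^2\lesssim|v|^2*\Psi_N$, where $\Psi_N(z)=N^{d+1}(1+N|z|)^{-d-4}$. By (D2), for $z=(t,x)$,
\begin{equation*}
(\mu_N*\Psi_N)(z)\lesssim(1+N\,{\rm dist}(z,\Sigma))^{-2}\lesssim(1+N|t-h(x)|)^{-2}.
\end{equation*}
With \eqref{layer}, we obtain $\|v\|_{L^2(\mu_N)}\lesssim N^{-\frac12}\|f\|_2$. Interpolation with \eqref{linf} gives the factor $N^{\frac{d-1}2-\frac dp}\leq N^{-\gamma}$.
\end{proof}

\subsection{Critical planes}
A wave with small $\vartheta$ travels almost along the $t$-axis and oscillates almost along the $x_d$-axis. We single out the planes that it neither crosses nor oscillates along.
\begin{definition}
Let $0<\eta<1$. A linear subspace $\Pi\subset\R^{1+d}$ is \textit{$\eta$-critical} if it contains a vector $(1,y)$ and is orthogonal to a vector $(y^*,1)$, where $y,y^*\in\R^d$ and $|y|,|y^*|\leq\eta$.
\end{definition}
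Due to the convexity of the phase, a plane is critical near only one direction, and this direction is the same at all scales.
\begin{lemma}\label{direction}
There exists $\eta\in(0;1)$ with the following property. For every phase $\psi$, $\alpha_0\in(0;1]$ and subspace $\Pi$, there is a point $\omega(\Pi)$, $|\omega(\Pi)|\leq1$, such that for $|\zeta|\leq1$ and $\alpha_0\leq\alpha\leq1$,
\begin{equation*}
L_{\zeta,\alpha}\Pi\text{ is $\eta$-critical}\quad\Rightarrow\quad|\zeta-\omega(\Pi)|\leq\alpha/2.
\end{equation*}
This point is a definable function of $(\Pi,a,\beta,\alpha_0)$.
\end{lemma}
\begin{proof}
The pairs $(\zeta,\alpha)$ in question for which $L_{\zeta,\alpha}\Pi$ is $\eta$-critical form a compact semialgebraic set. If it is empty, put $\omega=0$. Otherwise, take the pairs with the least $\alpha$, and let $\omega$ be the lexicographically least of their $\zeta$.

If $L_{\omega,\alpha}\Pi$ is $\eta$-critical, it remains so when $\alpha$ increases, because the coordinates of $y$ and $y^*$ are multiplied by factors at most $1$. Hence, if $L_{\zeta,\alpha}\Pi$ is $\eta$-critical, so is $L_{\omega,\alpha}\Pi$. Let $s=(\zeta-\omega)/\alpha$ and $\tilde\psi=\psi_{\omega,\alpha}$. A direct computation gives
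\begin{equation*}
L_{\zeta,\alpha}L_{\omega,\alpha}^{-1}(1,y)=\big(1,\ y'+\nabla\tilde\psi(s),\ y_d+s\cdot y'+\tilde\psi(s)\big).
\end{equation*}
For some $|y|,|y^*|\leq\eta$, this vector is orthogonal to $(y^*,1)$. Since $\omega$ and $\zeta$ lie in the unit ball, we have $\tilde\psi(s)\geq c|s|^2$ and $|\nabla\tilde\psi(s)|\leq C|s|$. Thus $c|s|^2\leq C\eta(1+|s|)$, which implies $|s|\leq\frac12$ for small $\eta$.
\end{proof}

\subsection{Integrals over manifolds}
A \textit{test pair of dimension $k$} consists of a bounded tame $k$-dimensional $C^1$ submanifold $\Sigma$ of $\R^{1+d}$, contained in $\Sl$, and a tame function $g:\Sigma\to[-1;1]$. Its \textit{mass} is $\mathfrak m=\int|g|\,d\mu_N$.

Fix a smooth function equal to $1$ on the tripled unit cube of $\R^{d-1}$ and supported in the quadrupled one. For a half-open dyadic cube $Q$, let $\chi_Q$ be its copy adapted to $Q$, regarded as a function of the direction. We only use cubes that meet the closed unit ball. Given a wave and $\alpha_0$, put
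\begin{equation*}
v_Q=\chi_Q(D)v,\qquad\Sigma_Q=\{z\in\Sigma\mid\omega(T_z\Sigma)\in Q\}.
\end{equation*}
The sets $\Sigma_Q$ are tame, and those with a given side of $Q$ form a partition of $\Sigma$.

\begin{statement}\label{manifolds}
Let $(\Sigma,g)$ be a test pair of dimension $k\leq d$, and let $v$ be an $(N,1)$-wave with datum $f$. Then
\begin{equation}\label{Pk}
\left|\int gv\,d\mu_N\right|\lesssim\mathfrak m^{\frac1{p'}}\|f\|_p\cdot
\begin{cases}N^{-\gamma},&k<d,\\1,&k=d.\end{cases}
\end{equation}
Moreover, for every dyadic $\alpha_0\in[N^{-\frac12};1]$,
\begin{equation}\label{dec}
\Bigg|\int gv\,d\mu_N-\sum_{{\rm side}(Q)=\alpha_0}\int_{\Sigma_Q}gv_Q\,d\mu_N\Bigg|\lesssim\mathfrak m^{\frac1{p'}}\|f\|_p\sum_{\substack{\alpha_0\leq\alpha\leq1\\\alpha\ \rm dyadic}}(N\alpha^2)^{-\gamma}\alpha^{\frac{d-k}p}.
\end{equation}
\end{statement}
\begin{proof}
We argue by induction on $k$, for all definable families and all bounds on $|a|$ at once. The induction hypothesis is used only in Case 2 below, which does not occur for $k=0$.

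\textit{Step 1: non-critical planes.} We claim that for every $\eta\in(0;1)$ there exists $\vartheta\in(0;1)$ such that
\begin{equation}\label{noncrit}
\left|\int gv\,d\mu_N\right|\lesssim N^{-\gamma}\mathfrak m^{\frac1{p'}}\|f\|_p
\end{equation}
whenever $v$ is an $(N,\vartheta)$-wave and $T_z\Sigma$ is not $\eta$-critical at any point where $g(z)\neq0$.

Let $\delta=\eta/(100M_0)$. Split $\{g\neq0\}$ into $O(1)$ tame parts on which the orthogonal projections onto the tangent planes differ by at most $\delta$. Then apply (D3) to each part. It suffices to consider one resulting piece $\Sigma'$. Let $\Pi$ be the tangent plane of $\Sigma$ at a point of $\Sigma'$. Integrating the velocity of the curve given by (D3), we get
\begin{equation}\label{chord}
{\rm dist}(z-z',\Pi)\leq\frac\eta{100}|z-z'|,\qquad z,z'\in\Sigma'.
\end{equation}

\textit{Case 1: $\Pi$ contains no vector $(1,y)$ with $|y|\leq\eta$.} Then $\eta|t|\leq|x|$ on $\Pi$. By \eqref{chord}, $|t-\tilde t|\leq\frac4\eta|x-\tilde x|$ for $(t,x),(\tilde t,\tilde x)\in\Sigma'$. So $\Sigma'$ lies in the graph of a $\frac4\eta$-Lipschitz function on $\R^d$. Lemma \ref{trace} and the H\"older inequality give \eqref{noncrit}.

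\textit{Case 2: $\Pi$ is orthogonal to no vector $(y^*,1)$ with $|y^*|\leq\eta$.} Then the projection of $(0,\dots,0,1)$ onto $\Pi$ is longer than $\eta/2$. Otherwise, a multiple of its component in $\Pi^\perp$ would be such a vector. Thus $\Pi$ contains a unit vector $e$ whose last coordinate exceeds $\eta/2$.

Take orthonormal coordinates $(\sigma,y)\in\R\times\R^{k-1}$ on $\Pi$, with $\sigma$ along $e$. By \eqref{chord}, the orthogonal projection of $\Sigma'$ to $\Pi$ has a tame $2$-Lipschitz inverse $Z(\sigma,y)$. We extend $Z$ to the closure of its domain. In these coordinates, $g\,d\mathcal H^k$ has a bounded tame density. Write its positive and negative parts as integrals of indicators of their level sets. By the concavity of $\mathfrak m\mapsto\mathfrak m^{1/p'}$, it suffices to prove
\begin{equation}\label{band}
N^{k-d-1}\left|\int_Gv(Z)\,d\sigma\,dy\right|\lesssim N^{-\gamma}\big(N^{k-d-1}|G|\big)^{\frac1{p'}}\|f\|_p
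\end{equation}
for tame subsets $G$ of the domain. By (D1), we may assume that
\begin{equation*}
G=\{y\in G_0,\ h(y)<\sigma<h(y)+\ell(y)\},
\end{equation*}
that $Z$ is $C^1$ on $G$, and that either $N\ell\leq1$ or $N\ell>1$ on all of $G_0$. By \eqref{chord}, $|\partial_\sigma Z-e|\leq\eta/50$ on $G$.

Let $j$ and $g_1$ be tame functions on $G_0$ with $h\leq j\leq h+\ell$ and $0\leq g_1\leq1$. The map $y\mapsto Z(j(y),y)$ is a right inverse of an orthogonal projection. So, outside a null set, it parametrizes $O(1)$ tame $C^1$ manifolds of dimension $k-1$, with Jacobian at least $1$. The induction hypothesis, applied to $g_1$ divided by this Jacobian, gives
\begin{equation}\label{section}
N^{k-d-2}\left|\int_{G_0}g_1\,\tilde v(Z(j(y),y))\,dy\right|\lesssim N^{-\gamma}\left(N^{k-d-2}\int_{G_0}g_1\,dy\right)^{\frac1{p'}}\|\tilde f\|_p
\end{equation}
for every $(N,1)$-wave $\tilde v$ with datum $\tilde f$. For $k=1$, integration in $y$ means evaluation.

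If $N\ell\leq1$, we apply \eqref{section} with $j=h+\tau\ell$ and $g_1=N\ell$. Integration over $\tau\in(0;1)$ gives \eqref{band}.

If $N\ell>1$, we integrate by parts in $\sigma$. Let $\Xi=\xi_d(\psi(s),s,1)$ be the space-time frequency. Take a cutoff $\chi(b)$, $b\in\R^{1+d}$, equal to $1$ for $|b-e|\leq\eta/50$ and supported in $|b-e|\leq\eta/8$. For small $\vartheta$, we have $b\cdot\Xi\geq\eta\xi_d/4$ when $b\in{\rm supp}\,\chi$ and $|s|\leq2\vartheta$. Hence the multipliers
\begin{equation*}
m_b(\xi)=\partial_{b_0}\cdots\partial_{b_d}\left(\frac{N\chi(b)}{i\,b\cdot\Xi}\right)
\end{equation*}
satisfy $\|m_b(D)f\|_p\lesssim\|f\|_p$ and vanish for $b$ outside a bounded set. Understanding inequalities between vectors coordinatewise, we have
\begin{equation*}
\int_{b\leq\partial_\sigma Z}m_b(\xi)\,db=\frac N{i\,\partial_\sigma Z\cdot\Xi}.
\end{equation*}
Therefore, with $v_b=m_b(D)v$,
\begin{equation*}
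\int_Gv(Z)\,d\sigma\,dy=\frac1N\int db\int_{G\cap\{\partial_\sigma Z\geq b\}}\partial_\sigma\big[v_b(Z)\big]\,d\sigma\,dy.
\end{equation*}
The inner domain is tame, with $b$ as a parameter. By (D1) and the fundamental theorem of calculus, the inner integral is a sum of $O(1)$ boundary terms. Up to sign, each has the form appearing in \eqref{section}, with $\tilde v=v_b$ and $g_1$ an indicator. Since $|G_0|\leq N|G|$, we obtain \eqref{band}. This proves \eqref{noncrit}.

\textit{Step 2: rescaling a test pair.} Let $L=L_{\zeta,\alpha}$ with $|\zeta|\lesssim1$, and let $\tilde\mu$ be the measure $\mu_{N\alpha^2}$ of $L\Sigma$. The singular values of $L$ are comparable to $1,\alpha^{-1},\dots,\alpha^{-1},\alpha^{-2}$. So the Jacobian $\mathcal J$ of $L$ on $\Sigma$ satisfies $\mathcal J\gtrsim\alpha^{1-k}$. The image of $\mu_N$ under $L$ is
\begin{equation*}
\alpha^{d+1}\rho\,\tilde\mu,\qquad\rho=\alpha^{d+1-2k}/\mathcal J\leq C_0\alpha^{d-k}.
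\end{equation*}
Thus $L\Sigma$ and $\tilde g=C_0^{-1}\alpha^{k-d}\rho\cdot(g\circ L^{-1})$ form a test pair of mass $\tilde{\mathfrak m}=C_0^{-1}\alpha^{k-d}\alpha^{-d-1}\mathfrak m$. For a wave as in \eqref{rescale} and any $\Gamma>0$, we conclude that
\begin{equation}\label{gain}
\left|\int\tilde g\tilde v\,d\tilde\mu\right|\leq\Gamma\,\tilde{\mathfrak m}^{\frac1{p'}}\|\tilde f\|_p\quad\Rightarrow\quad\left|\int gv\,d\mu_N\right|\lesssim\Gamma\,\alpha^{\frac{d-k}p}\mathfrak m^{\frac1{p'}}\|f\|_p.
\end{equation}

\textit{Step 3: proof of \eqref{dec}.} For cubes of side $1$, put $m_Q=1-\chi_Q$. For smaller cubes, put $m_Q=\chi_{Q^+}-\chi_Q$, where $Q^+$ is the parent of $Q$. Telescoping over the cubes that contain $\omega(T_z\Sigma)$, we see that the difference in \eqref{dec} equals
\begin{equation}\label{tele}
\sum_{\alpha_0\leq\alpha\leq1}\ \sum_{{\rm side}(Q)=\alpha}\int_{\Sigma_Q}g\cdot m_Q(D)v\,d\mu_N.
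\end{equation}
Take $\eta$ from Lemma \ref{direction}. Then take $\vartheta$ from Step 1, with the bound on $|a|$ increased by $1$.

Let $Q$ have side $\alpha$. The function $m_Q$ vanishes on $3Q$, and its support in the unit ball has diameter $O(\alpha)$. By a smooth partition of unity, $m_Q(D)v$ is a sum of $O(1)$ waves whose data have norms $O(\|m_Q(D)f\|_p)$. The directions of each are within $\vartheta\alpha$ of a point $\zeta\notin3Q$ with $|\zeta|\leq1$.

For $z\in\Sigma_Q$, we have $|\zeta-\omega(T_z\Sigma)|\geq\alpha$. By Lemma \ref{direction}, the plane $L_{\zeta,\alpha}T_z\Sigma$ is not $\eta$-critical. Hence \eqref{noncrit} applies after rescaling the pair $(\Sigma,g1_{\Sigma_Q})$, and \eqref{gain} gives
\begin{equation*}
\left|\int_{\Sigma_Q}g\cdot m_Q(D)v\,d\mu_N\right|\lesssim(N\alpha^2)^{-\gamma}\alpha^{\frac{d-k}p}\left(\int_{\Sigma_Q}|g|\,d\mu_N\right)^{\frac1{p'}}\|m_Q(D)f\|_p.
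\end{equation*}
Summing in \eqref{tele} over the cubes of side $\alpha$ by the H\"older inequality and \eqref{lp}, we obtain \eqref{dec}.

\textit{Step 4: proof of \eqref{Pk}.} Choose $\alpha_0$ with $1\leq N\alpha_0^2<4$. For $Q$ of side $\alpha_0$, rescale $v_Q$ at the center of $Q$. The rescaled wave has frequency $O(1)$, so $|\tilde v(t,\cdot)|\lesssim|\tilde f|*(1+|\cdot|)^{-d-1}$ for $t\in[0;1]$. By (D2), $\|\tilde v\|_{L^p(\tilde\mu)}\lesssim\|\tilde f\|_p$. Now \eqref{gain}, the H\"older inequality and \eqref{lp} bound the sum over $Q$ in \eqref{dec} by $C\alpha_0^{\frac{d-k}p}\mathfrak m^{\frac1{p'}}\|f\|_p$. This is comparable to the term $\alpha=\alpha_0$ on the right-hand side of \eqref{dec}.

For $k=d$, the sum over $\alpha$ is $O(1)$. For $k<d$, it is at most $N^{-\gamma}\sum_\alpha\alpha^{\frac1p-2\gamma}\lesssim N^{-\gamma}$ by \eqref{gamma}. The induction is complete.
\end{proof}

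\subsection{Integrals over sets}
Now $y=(t,x')$, and a \textit{band} is a bounded tame set $\{y\in G_0,\ h(y)<x_d<h(y)+\ell(y)\}\subset\Sl$ with $G_0$ open and $h,\ell\in C^1$. We call $\ell$ its thickness and ignore null sets.

\begin{lemma}\label{thin}
Let $Y$ be a disjoint union of $O(B)$ bands of thickness at most $\varepsilon/N$, where $\varepsilon\leq1$. Then, for some $\kappa$, every $(N,1)$-wave with datum $f$ satisfies
\begin{equation*}
\left|\int_Yv\right|\lesssim\min\big\{S_p(B^\kappa),\ (B\varepsilon)^{\frac1p}\big\}\,|Y|^{\frac1{p'}}\|f\|_p.
\end{equation*}
\end{lemma}
\begin{proof}
For a band $Y_i$, let $\Sigma^{i,\tau}$ be the graph of $h_i+\tau\ell_i$. Let $g$ be $N\ell_i$ divided by the area element of this graph. Then
\begin{equation*}
\int_{Y_i}v=\int_0^1\int_{\Sigma^{i,\tau}}gv\,d\mu_N\,d\tau,\qquad0\leq g\leq\varepsilon,\qquad\int_{\Sigma^{i,\tau}}g\,d\mu_N=|Y_i|.
\end{equation*}
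Applying \eqref{Pk} with $k=d$ to $g/\varepsilon$, we get $|\int_{Y_i}v|\lesssim\varepsilon^{\frac1p}|Y_i|^{\frac1{p'}}\|f\|_p$. Since $\sum_i|Y_i|^{\frac1{p'}}\lesssim B^{\frac1p}|Y|^{\frac1{p'}}$, the second bound follows.

For the first bound, put $R=B^{\frac1{\gamma p}}$. If $N\leq R$, it suffices to use the H\"older inequality and Lemma \ref{transfer}. Otherwise, choose a dyadic $\alpha_0\leq1$ with $R\leq N\alpha_0^2<4R$, and apply \eqref{dec} to every graph. The total remainder is at most
\begin{equation*}
CR^{-\gamma}B^{\frac1p}|Y|^{\frac1{p'}}\|f\|_p=C|Y|^{\frac1{p'}}\|f\|_p.
\end{equation*}
The main terms add up to $\sum_Q\int_{Y_Q}v_Q$, where $Y_Q=\bigcup_{i,\tau}\Sigma_Q^{i,\tau}$. Each point of $Y$ lies on exactly one graph, so the definable sets $Y_Q$ form a partition of $Y$. By \eqref{rescale} and Lemma \ref{transfer},
\begin{equation*}
\|v_Q\|_{L^p(\Sl)}\lesssim S_p(CR^3)\|\chi_Q(D)f\|_p.
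\end{equation*}
The H\"older inequality and \eqref{lp} now bound the main terms by $CS_p(CR^3)|Y|^{\frac1{p'}}\|f\|_p$. It remains to choose $\kappa$ so that $CR^3\leq B^\kappa$ for all $B\geq2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The frequencies $|\xi|\lesssim1$ are handled by the H\"older inequality. We split the other frequencies into $O(1)$ sectors. After a rotation and the shear $x_d\mapsto x_d+t$, each sector contributes $\sum_Nv_N$. Here $N\geq1$ is dyadic, $v_N$ is an $(N,1)$-wave with phase $\psi^*_{0,1}$ and datum $f_N$, and $\sum_N\|f_N\|_p^p\lesssim\|f\|_p^p$. By (D1), $X$ is a disjoint union of $O(B)$ bands.

For $j\geq1$, let $Y_{N,j}$ be the part of $X$ where the thickness satisfies $2^{-j}\leq N\ell<2^{1-j}$. Where $N\ell\geq1$, we use the identity
\begin{equation*}
\int_h^{h+\ell}v_N\,dx_d=\int_{h+\ell-\frac1N}^{h+\ell}v_N^+\,dx_d+\int_h^{h+\frac1N}v_N^-\,dx_d,\qquad v_N^\pm=\big(1-e^{\mp iD_d/N}\big)^{-1}v_N,
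\end{equation*}
which is checked on exponentials. Since $\frac12\leq\xi_d/N\leq2$, the data of $v_N^\pm$ have norms $O(\|f_N\|_p)$. Let $Y_N^+$ and $Y_N^-$ be the unions of these upper and lower layers. Then
\begin{equation*}
\int_Xv_N=\int_{Y_N^+}v_N^++\int_{Y_N^-}v_N^-+\sum_{j\geq1}\int_{Y_{N,j}}v_N.
\end{equation*}
We have $\sum_N|Y_N^\pm|\leq2|X|$, because $\sum_{N\geq1/\ell}N^{-1}\leq2\ell$. Also, $\sum_N|Y_{N,j}|\leq|X|$ for each $j$. Apply Lemma \ref{thin} to every term, and then the H\"older inequality in $N$. This gives
\begin{equation*}
\sum_N\left|\int_Xv_N\right|\lesssim\Big(S_p(B^\kappa)+\sum_{j\geq1}\min\big\{S_p(B^\kappa),(B2^{-j})^{\frac1p}\big\}\Big)|X|^{\frac1{p'}}\|f\|_p.
\end{equation*}
The expression in parentheses is $O(\ln B\cdot S_p(B^\kappa))$.
\end{proof}

\section{PINN's error estimation}\label{errsec}
In this section, $A$ is isotropic and $2<p<r<p_*$. We put
\begin{equation}\label{K}
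K=C\ln B\cdot S_r(B^\kappa),
\end{equation}
where $\kappa=\kappa(d,r)$ is from Theorem \ref{main} and $C$ is sufficiently large, depending on $\mathcal X,A,T,p,r$. We write $\|\cdot\|_{p,\tau}$ for the norm of $L^p((0;\tau)\times\T^d)$.

\subsection{First-order system}
Although $V(t)$ is unbounded on $L^p$ for $A\neq0$, it is bounded when paired with a function of finite complexity.
\begin{lemma}\label{pairing}
Let $y$ have complexity $B$, $f\in L^p(\T^d;\R^n)$, and $0\leq t_0\leq\tau\leq T$. Then
\begin{equation*}
\left|\int_{t_0}^\tau\langle V(t-t_0)f,y(t)\rangle_p\,dt\right|\leq K\|f\|_p\|y\|_{p,\tau}^{p-1}.
\end{equation*}
\end{lemma}
\begin{proof}
We may assume $\|f\|_p=\|y\|_{p,\tau}=1$. It suffices to consider the positive part of one component $y_i$. Let $X_\nu=\{y_i>\nu,\ t_0<t<\tau\}$. For $q\in\{2,r\}$ and $\phi\in L^q(\T^d;\R^n)$, we claim that
\begin{equation}\label{restricted}
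\left|\int_{X_\nu}(V(t-t_0)\phi)_i\right|\lesssim K_0|X_\nu|^{\frac1{q'}}\|\phi\|_q,\qquad K_0=\ln B\cdot S_r(B^\kappa).
\end{equation}
For $q=2$, this follows from unitarity. For $q=r$, the finite propagation speed allows us to replace $\phi$ by the restriction of its periodic extension to a fixed box in $\R^d$. Then we use \eqref{group}. A term with $c_j=0$ is estimated by the H\"older inequality. The other terms are estimated by Theorem \ref{main}, after a dilation, a shift of time and, if $c_j<0$, complex conjugation. The theorem extends to data in $L^2\cap L^r$ by density.

Apply \eqref{restricted} with $q=2$ to $f1_{|f|>\nu}$, and with $q=r$ to $f1_{|f|\leq\nu}$. By the Young inequality,
\begin{equation*}
\left|\int_{X_\nu}(V(t-t_0)f)_i\right|\lesssim K_0\left(\nu|X_\nu|+\nu^{-1}\int_{|f|>\nu}|f|^2+\nu^{1-r}\int_{|f|\leq\nu}|f|^r\right).
\end{equation*}
Multiply this by $(p-1)\nu^{p-2}$ and integrate over $\nu>0$. The left-hand side then dominates the desired pairing. Since $2<p<r$, the right-hand side is at most $CK_0(\|y\|_{p,\tau}^p+\|f\|_p^p)$.
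\end{proof}

Let $w\in C(\overline I;L^2)\cap L^p(\Omega_T)$ be a solution of \eqref{system} in the sense of distributions, with $w|_{t=0}=w_0$. For an approximation $w_\theta$ of the same class, the residuals and the loss are
\begin{equation*}
\begin{aligned}
&\Res_{eq}=\partial_tw_\theta-Aw_\theta-F(t,x,w_\theta),\qquad\Res_{in}=w_\theta|_{t=0}-w_0,\\
&\Loss_p(\theta)=\|\Res_{eq}\|_{L^p(\Omega_T)}+\|\Res_{in}\|_{L^p(\T^d)}.
\end{aligned}
\end{equation*}
We denote $\hat w=w_\theta-w$. The total error is $\mathcal E=\|\hat w\|_{L^p(\Omega_T)}$.

\begin{theorem}\label{error}
Let $|F(t,x,w_\theta)-F(t,x,w)|\leq\Lambda|\hat w|$ a.e.\ in $\Omega_T$. Then, for every function $y$ of complexity $B$,
\begin{equation*}
\mathcal E\leq2^{\lceil T(2K\Lambda)^{p'}\rceil}\big(K\Loss_p(\theta)+2\|\hat w-y\|_{L^p(\Omega_T)}\big),
\end{equation*}
where $K$ is given by \eqref{K}. If $F$ does not depend on $w$, one can take $\Lambda=0$, and the first factor is $1$.
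\end{theorem}
\begin{proof}
We may assume that the loss is finite. By the Duhamel formula in $L^2$,
\begin{equation*}
\hat w(t)=V(t)\Res_{in}+\int_0^tV(t-t_0)\phi(t_0)\,dt_0,\qquad|\phi|\leq|\Res_{eq}|+\Lambda|\hat w|.
\end{equation*}
Insert this into the identity
\begin{equation*}
\|y\|_{p,\tau}^p=\int_0^\tau\langle\hat w,y\rangle_p\,dt+\int_0^\tau\langle y-\hat w,y\rangle_p\,dt
\end{equation*}
and apply Lemma \ref{pairing}. Enlarging $C$ in \eqref{K} and using the triangle inequality, we get
\begin{equation*}
\|\hat w\|_{p,\tau}\leq\Phi(\tau):=K\Loss_p(\theta)+2\|\hat w-y\|_{p,T}+K\Lambda\int_0^\tau\|\hat w(t)\|_p\,dt.
\end{equation*}
If $\Lambda=0$, we are done. Otherwise, by the H\"older inequality,
\begin{equation*}
\Phi(\tau+\delta)-\Phi(\tau)\leq K\Lambda\delta^{\frac1{p'}}\Phi(\tau+\delta).
\end{equation*}
So $\Phi$ at most doubles on each interval of length $(2K\Lambda)^{-p'}$.
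\end{proof}

We now take $y=w_\theta-w_{\theta'}$, or $y=\hat w$ for an analytic solution. Lemma \ref{nets} gives the following two corollaries.

\begin{corollary}\label{fixed}
Let $d\geq2$, $2<p<p_*$, and let $F$ be $\Lambda$-Lipschitz in $w$. Fix an architecture with a definable activation. Then, for all $\theta$,
\begin{equation*}
\mathcal E\leq C\Big(\Loss_p(\theta)+\inf_{\theta'}\|w_{\theta'}-w\|_{L^p(\Omega_T)}\Big),
\end{equation*}
where $C$ depends only on the architecture, $A$, $T$, $p$ and $\Lambda$.
\end{corollary}

\begin{corollary}\label{relu}
Let $2<p<p_*$, let $F$ be independent of $w$, and assume \eqref{LS}, which holds for $d=2$. Fix a depth and a piecewise polynomial activation with finitely many pieces. Then, for every $\varepsilon>0$, every width $W$ and all $\theta$,
\begin{equation*}
\mathcal E\leq C_\varepsilon W^\varepsilon\Loss_p(\theta)+2\inf_{\theta'}\|w_{\theta'}-w\|_{L^p(\Omega_T)},
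\end{equation*}
where $C_\varepsilon$ does not depend on $W$, $\theta$ or $w$. If $w$ is analytic, then also
\begin{equation*}
\mathcal E\leq C_{\varepsilon,w}W^\varepsilon\Loss_p(\theta).
\end{equation*}
Without \eqref{LS}, both estimates hold with some fixed power of $W$ in place of $W^\varepsilon$.
\end{corollary}

For the tanh networks used in \cite{gao}, we obtain an explicit estimate under a bound on part of the weights. The first layer, which can create arbitrarily high frequencies, remains unrestricted.

\begin{corollary}\label{tanh}
Let $2<p<p_*$, let $F$ be independent of $w$, let $w$ be Lipschitz, and assume \eqref{LS}. Let $w_\theta$ be a tanh network of fixed depth $J$ whose weights outside the first layer are bounded by $M\geq1$. If $0<\Loss_p(\theta)\leq1$, then for every $\varepsilon>0$,
\begin{equation*}
\mathcal E\leq C_{\varepsilon,w}(MW)^\varepsilon\Loss_p(\theta)^{1-\varepsilon}.
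\end{equation*}
\end{corollary}
\begin{proof}
Put $\delta=\Loss_p(\theta)(MW)^{-J}$. Approximate tanh uniformly on $\R$ within $\delta$ by a continuous piecewise linear function with $O(1/\delta)$ pieces. This turns $w_\theta$ into a ReLU network of width $O(W/\delta)$ and changes its values by $O(\delta(MW)^J)$. Also, replace $w$ by a function that is constant on the boxes of a grid with step $\delta$.

Let $y$ be the difference of these two functions. Then $\|\hat w-y\|_\infty\lesssim\Loss_p(\theta)$. Intersecting the sets from the proof of Lemma \ref{nets} with the boxes, we see that $y$ has complexity $(W/\delta)^{O(1)}$. Theorem \ref{error} and \eqref{LS} give the result.
\end{proof}

\begin{remark}
The loss $\Loss_p$ consists of exact integrals. One can pass to training errors by a quadrature rule, as in \cite[Corollary 1]{gao}. The quadrature constants do depend on derivatives of the residuals.
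\end{remark}

\subsection{Semilinear wave equation}
For \eqref{wave}, the nonlinearity does not affect the dependence on $K$. Let $u$ be a $C^2$ solution on $\overline I\times\T^d$. Let $u_\theta$ be a network whose activation has a locally Lipschitz derivative. Put $\hat u=u_\theta-u$ and
\begin{equation*}
\Loss_p(\theta)=\|\partial_t^2u_\theta-\Delta u_\theta-F(t,x,u_\theta)\|_{L^p(\Omega_T)}+\|\hat u|_{t=0}\|_{W^{1,p}}+\|\partial_t\hat u|_{t=0}\|_p.
\end{equation*}
\begin{statement}
Let $F$ be $\Lambda$-Lipschitz in $u$. Then, for every $y$ of complexity $B$,
\begin{equation*}
\|\nabla_{t,x}\hat u\|_{L^p(\Omega_T)}\leq C_\Lambda K\Loss_p(\theta)+2\|\nabla_{t,x}\hat u-y\|_{L^p(\Omega_T)}.
\end{equation*}
In particular, under \eqref{LS}, an analytic solution and ReLU$^k$ networks of fixed depth, $k\geq2$, satisfy
\begin{equation*}
\|u_\theta-u\|_{W^{1,p}(\Omega_T)}\leq C_{\varepsilon,\Lambda,u}W^\varepsilon\Loss_p(\theta).
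\end{equation*}
\end{statement}
\begin{proof}
Since $p<p_*$, we have $H^1(\T^d)\subset L^p(\T^d)$. The usual energy estimate and the Gr\"onwall lemma give
\begin{equation*}
\sup_t\|\hat u(t)\|_p\lesssim\sup_t\|\hat u(t)\|_{H^1}\leq C_\Lambda\Loss_p(\theta).
\end{equation*}
Hence $(\partial_t\hat u,\nabla\hat u)$ solves the acoustic system of Example \ref{acoustic} with initial datum and forcing of $L^p$ norm at most $C_\Lambda\Loss_p(\theta)$. Regard it as an approximation of the zero solution, and apply Theorem \ref{error} with $F=0$. For the second claim, take $y=\nabla_{t,x}\hat u$ and use Lemma \ref{nets}.
\end{proof}

\subsection{Maxwell equation in a square}
Finally, consider the boundary value problem treated in $L^2$ in \cite{gao}. After a dilation, it is posed in $\Omega=(0;\pi)^2$, with constants $\varepsilon_1,\varepsilon_2>0$:
\begin{equation*}
\varepsilon_1\partial_tw_1=\partial_{x_1}w_3-\partial_{x_2}w_2,\quad\varepsilon_2\partial_tw_2=-\partial_{x_2}w_1,\quad\varepsilon_2\partial_tw_3=\partial_{x_1}w_1,\quad w_1|_{\partial\Omega}=0.
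\end{equation*}
Here the network has the input $(t,x)$, and $\Res_{bn}$ is the restriction of its first component to $I\times\partial\Omega$.
\begin{statement}
Let $w$ be a $C^1$ solution on $\overline I\times\overline\Omega$, and let $2<p<4$. Then Corollaries \ref{fixed}--\ref{tanh} hold on $I\times\Omega$ if $\|\Res_{bn}\|_{W^{1,p}(I\times\partial\Omega)}$ is added to the loss.
\end{statement}
\begin{proof}
Extend $\Res_{bn}$ to be constant along the rays from the center of $\Omega$, and cut it off near the center. We get a function $\rho$ with $\|\rho\|_{W^{1,p}(I\times\Omega)}\lesssim\|\Res_{bn}\|_{W^{1,p}}$. Its trace at $t=0$ obeys the same bound in $L^p$.

The first component of $\hat w-(\rho,0,0)$ vanishes on $\partial\Omega$. Extend it to $\T^2$ as an odd function of both variables. Extend the second component as odd in $x_1$ and even in $x_2$, and the third as even in $x_1$ and odd in $x_2$. No component jumps in a direction in which the system differentiates it. Hence the extension solves the periodic system, with initial datum and forcing bounded in $L^p$ by a multiple of the new loss.

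After multiplying the components by constants, the system is isotropic. Reflections increase complexity by a factor of at most $4$. So we can apply Theorem \ref{error} to the extension, with the reflections of the same functions $y$ as before. Since $d=2$, \eqref{LS} holds.
\end{proof}

\section{Lower bound on the constant}\label{lowsec}
Theorem \ref{main} bounds the effect of complexity by the effect of frequency. Here we prove the reverse inequality. Fix a depth and an activation. Let $K_p(W)\in[0;\infty]$ be the least constant such that
\begin{equation*}
\|w_\theta\|_{L^p(\Omega_T)}\leq K_p(W)\big(\|\partial_tw_\theta-Aw_\theta\|_{L^p(\Omega_T)}+\|w_\theta|_{t=0}\|_p\big)
\end{equation*}
for all networks of width $W$. This is the error estimate for the zero solution. Hence any admissible constant in front of $\Loss_p$ in Corollary \ref{relu} is at least $K_p(W)$.

\begin{theorem}\label{lower}
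Let $d\geq2$, let $A\neq0$ be isotropic, and let the activation be ReLU$^k$ or tanh. For every $1<p<\infty$, there exists $c>0$ such that
\begin{equation*}
1+K_p(W)\geq c\,S_p(W^c).
\end{equation*}
Consequently:
\begin{enumerate}
\item If $p\neq2$, then $K_p(W)\to\infty$ as $W\to\infty$.
\item If $p<2$ or $p>p_*$, then $K_p(W)$ grows at least as a positive power of $W$.
\item For ReLU$^k$, we have $K_p(W)=O(W^\varepsilon)$ for all $2<p<p_*$ and $\varepsilon>0$ if and only if \eqref{LS} holds in dimension $d$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $f\in L^p\cap L^2(\R^d;\mathbb C^n)$ have frequencies in $\{|\xi|\leq R\}$, $R\geq1$. Take a smooth partition of unity $\chi_l=\chi(\cdot-l)$, $l\in\mathbb Z^d$, with ${\rm supp}\,\chi\subset(-1;1)^d$. Choose $T_0\in(0;T]$ so small that $V(t)(\chi_lf)$ is supported in $l+(-2;2)^d$ for $0\leq t\leq T_0$. Let $u_l$ be the periodization of $V(t)(\chi_lf)$, $t\in\overline I$.

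Let $m$ and $b$ be as in Lemma \ref{approx}. By unitarity and the Sobolev embedding, $\|u_l\|_{C^m}\lesssim\|\chi_lf\|_{W^{m_1,p}}$ for some $m_1$. Approximate the real and imaginary parts of $u_l$ by networks, and apply the definition of $K_p(W)$. This gives
\begin{equation*}
\|u_l\|_{L^p(\Omega_T)}\lesssim(1+K_p(W))\big(\|\chi_lf\|_p+W^{-b}\|\chi_lf\|_{W^{m_1,p}}\big).
\end{equation*}
Sum the $p$-th powers over $l$. By the bounded overlap of the supports and the Bernstein inequality, for $R=W^{b/m_1}$ we have
\begin{equation*}
\|V(t)f\|_{L^p((0;T_0)\times\R^d)}\lesssim(1+K_p(W))\|f\|_p.
\end{equation*}

Since $A\neq0$ and $A(-\xi)=-A(\xi)$, some $c_j$ is positive. For a scalar function $\phi$ and the standard basis $\mathbf e_i$, taking the trace of $V(t)P_j(D)$ gives
\begin{equation*}
({\rm rank}\,P_j)\,e^{ic_jt|D|}\phi=\sum_{i=1}^n\big(V(t)P_j(D)(\phi\,\mathbf e_i)\big)_i.
\end{equation*}
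After a dilation, we conclude that $S_p(c_jT_0W^{b/m_1})\lesssim1+K_p(W)$. This proves the inequality.

Claims 1 and 2 follow from it and Lemma \ref{known}. In claim 3, the inequality gives the necessity of \eqref{LS}, and Corollary \ref{relu} with $w=0$ gives its sufficiency.
\end{proof}

\section{Conclusion}
We obtained PINN error estimates in $L^p$, $2<p<\frac{2d}{d-1}$, for isotropic hyperbolic systems with constant principal part. These systems are not stable in $L^p$, so the estimates come from the geometry of the network's level sets. For a fixed definable architecture and a Lipschitz nonlinearity, the constant does not depend on the weights. For linear systems and ReLU$^k$ networks of fixed depth, its growth in the width is bounded above and below by local smoothing constants.

Several questions remain. We did not treat the endpoint $p=\frac{2d}{d-1}$, variable coefficients or quasilinear systems. For tanh networks with all weights unrestricted, our constant is finite but not explicit in the width. For nonlinear first-order systems, the bound of Theorem \ref{error} is exponential in a power of $K$, and we do not know whether this is necessary.

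\appendix
\section{Auxiliary lemmas}
Both lemmas are known; we recall the arguments for completeness.

\begin{lemma}\label{known}
For $1<p<\infty$ and $R\geq1$,
\begin{equation*}
S_p(R)\gtrsim R^{(d-1)(\frac1p-\frac12)}+R^{\frac{d-1}2-\frac dp}.
\end{equation*}
Moreover, $S_p(R)\to\infty$ as $R\to\infty$ for every $p>2$.
\end{lemma}
\begin{proof}
By stationary phase, a radial bump of height $1$, width $1/R$ and frequency $\sim R$ becomes, at times $t\sim1$, a wave of height $R^{-\frac{d-1}2}$ concentrated on a shell of thickness $1/R$. This example and its time reversal give the two powers; see \cite{bhs}.

The last claim \cite{wolff} follows from the argument of C.~Fefferman \cite{fefferman}. Suppose that $S_p$ is bounded. Then the inequality holds on all of $L^p$ and extends to $\ell^2$-valued functions. Apply it to $e^{i\lambda\theta_j\cdot x}f_j$, where $|\theta_j|=1$, and let $\lambda\to\infty$. By the Plancherel theorem and the Fatou lemma,
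\begin{equation*}
\Big\|\Big(\sum_j|f_j(x+t\theta_j)|^2\Big)^{\frac12}\Big\|_{L^p(\Sl)}\lesssim\Big\|\Big(\sum_j|f_j|^2\Big)^{\frac12}\Big\|_p.
\end{equation*}
For every $\varepsilon>0$, the Besicovitch construction \cite[Chapter X]{stein} gives boxes $U_j$ of length $\frac14$ along $\theta_j$ such that the boxes $U_j+\theta_j/2$ are disjoint and $|\bigcup U_j|\leq\varepsilon\sum|U_j|$. Let $f_j$ be the indicator of $U_j+\theta_j/2$. For $|t-\frac12|\leq\frac18$, we have $f_j(x+t\theta_j)=1$ on at least half of $U_j$. The H\"older inequality on $\bigcup U_j$ then gives $\varepsilon^{1-\frac p2}\lesssim1$, which is false for small $\varepsilon$.
\end{proof}

\begin{lemma}\label{approx}
Fix a depth and the activation ReLU$^k$ or tanh. There exist $m\in\mathbb N$ and $b>0$ such that, for every $u\in C^m(\overline I\times\T^d;\R^n)$, some network of width $W$ satisfies
\begin{equation*}
\|u-w_\theta\|_{W^{1,\infty}(\Omega_T)}\lesssim W^{-b}\|u\|_{C^m}.
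\end{equation*}
\end{lemma}
\begin{proof}
Let $\|u\|_{C^m}=1$. Extend $u$ to a $C^m$ function of the input, compactly supported in a cube of $\R^{2d+1}$. For large $m$, truncating its Fourier series at order $\nu$ gives an error $O(1/\nu)$ in $C^1$.

Each of the $O(\nu^{2d+1})$ remaining terms is a function $\phi$ of one linear form. We may take $\phi$ compactly supported, with derivatives polynomially bounded in $\nu$. Then
\begin{equation*}
\phi(\tau)=\frac1{k!}\int\phi^{(k+1)}(\sigma)\,{\rm ReLU}^k(\tau-\sigma)\,d\sigma=\lim_{\lambda\to\infty}\frac12\int\phi'(\sigma)\tanh(\lambda(\tau-\sigma))\,d\sigma.
\end{equation*}
Riemann sums with $\nu^{O(1)}$ nodes and $\lambda=\nu^{O(1)}$ approximate $\phi$ in $W^{1,\infty}$ on the relevant interval within $\nu^{-2d-2}$. This proves the claim for one hidden layer. Further layers only have to transmit the $n$ outputs, which $O(1)$ neurons do with any accuracy in $C^1$ on bounded sets.
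\end{proof}

\end{document}
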